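# The cost of cross entropy via non-sequential recursive pair substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive pair substitutions reduce the estimation of cross entropy to the statistics of pairs of symbols. We determine what this costs, up to factors polynomial in $k$, for Markov sources of memory $k$ with positive transition probabilities on a fixed alphabet of $q$ letters. One list of about $q^{2k}$ substitutions makes the estimate exact for all such sources. Every list with this property needs about $q^{2k}$ substitutions, and about $q^{4k}$ substitutions and pair frequencies taken together. With $q^{\gamma k}$ substitutions, $1<\gamma<2$, the least worst-case error does not vanish as $k\to\infty$. We find it up to an absolute factor under a fixed bound on the ratios of transition probabilities.

## 1. Introduction

The cross entropy $h(\mu\|\nu)$ is the cost per letter of coding a source $\mu$ with the code designed for a source $\nu$. Together with the relative entropy, it is a basic tool for comparing symbolic sequences. Ziv and Merhav [1] estimate it by parsing one sequence into words of the other. Cai, Kulkarni and Verdú [2] estimate instead the law of a letter given its context.

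The method of non-sequential recursive pair substitution (NSRPS), studied by Grassberger [3], repeatedly replaces a pair of adjacent symbols with a new symbol. Under the name of byte-pair encoding [4], the same operation produces the tokens of language models. Benedetto, Caglioti and Gabrielli [5] proved that the pair statistics of the new symbols give the entropy when the mean symbol length diverges.

Benedetto, Caglioti, Cristadoro and Degli Esposti [6] gave the corresponding limit formula for the cross entropy. They left open how many substitutions should be made, and singled out two costs: the number $N$ of substitutions and the number $P$ of pair frequencies to be recorded. Their experiments suggested that, for sources of finite memory, NSRPS is inferior to context methods.

The closest later results we know are upper bounds. Rajaraman, Jiao and Ramchandran [7] show that, for a positive Markov source, single-token statistics on a suitable dictionary of size $N$ give the entropy within a factor $1+O(1/\log N)$. Fesharaki, Rami and Tchamkerten [8] show that, under longest-match parsing, a window of tokens can reproduce a predictor of memory $k$, provided that it always spans $k$ letters. Avalos and Can [9] use the asymptotic Markov property of [5] as an approximation. These results do not say how many pair substitutions are needed to absorb memory $k$.

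In this paper we answer that question for sources with positive transition probabilities on $q$ letters. The limit in [6] can be reached after finitely many steps. Up to powers of $k$, the least costs of doing so for all sources of memory $k$ are

$$N\approx q^{2k},\qquad N+P\approx q^{4k},$$

whereas a context model has $q^{k+1}$ entries. We also bound the worst-case error of shorter lists from above and below, with constants that differ by an absolute factor. The lower bounds hold for every strategy, including that of the most frequent pair. They use an explicit $\nu$ and a nearly periodic $\mu$ of memory $k$ that depends on the list. If $\mu$ may have memory $2k$, then for each $\gamma<2$ and large $k$ a single pair of sources defeats all lists of at most $q^{\gamma k}$ substitutions.

Section 2 fixes the notation and section 3 collects the facts on substitutions that we need. In section 4 we construct the lists. In sections 5 and 6 we bound $N$ and $N+P$ from below and obtain the main result. Section 7 treats a fixed pair of sources.

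## 2. Definitions and notations

The alphabet $\mathcal A$ has $q\ge2$ letters. Logarithms are in base $q$ unless another base is shown. A *source* is a stationary ergodic measure on $\mathcal A^{\mathbb Z}$. We write $\mathcal M_k$ for the Markov sources of memory at most $k$ whose transition probabilities are all positive.

A source $\nu$ is *regular* if it has positive conditional probabilities $\nu(a|\xi)$, given the past $\xi$, for which the numbers

$$\mathrm{var}_j=\sup\Big\{\log\frac{\nu(a|\xi)}{\nu(a|\xi')}:\ a\in\mathcal A,\ \xi,\xi'\text{ have the same last }j\text{ letters}\Big\}$$

are summable. Put $V(\ell)=\sum_{j\ge\ell}\mathrm{var}_j$. Two pasts with the same last $\ell$ letters give to any future event probabilities within a factor $q^{V(\ell)}$ of each other. For regular $\nu$ the *cross entropy* is

$$h(\mu\|\nu)=-\int\log\nu(x_1|x_{-\infty}^0)\,d\mu .$$

It is an affine and weakly continuous function of the stationary measure $\mu$.

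For $\beta>0$, let $\mathcal M_{k,\beta}$ consist of the sources in $\mathcal M_k$ with $\mathrm{var}_0\le\beta$. They satisfy $V(\ell)\le\beta(k-\ell)_+$. An example is the source $\nu_{k,\beta}$ defined by

$$\nu_{k,\beta}(x_0|x_{-\infty}^{-1})=\frac{q^{\beta[x_0=x_{-k}]}}{q^\beta+q-1},$$

where $[\,\cdot\,]$ is the indicator. For $q=2$ it is a switching process of the kind studied in [7].

A word is *primitive* if it is not a power of a shorter word. We write $\mu_w$ for the uniform measure on the shifts of $\cdots www\cdots$. We shall use the following approximation.

**(A)** *If $\mu$ is the only stationary measure with its marginal on $j+1$ letters, then $\mu$ is a weak limit of sources in $\mathcal M_j$.*

Indeed, mix that marginal with the uniform one, with weight $\varepsilon$, and form the associated Markov source. As $\varepsilon\to0$, every limit point has the original marginal.

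## 3. Lists of pair substitutions

A *list* consists of $N$ steps. Step $t$ chooses a pair $(a,b)$ of existing symbols and replaces its occurrences, from left to right, with a new symbol. The case $a=b$ is allowed. The composition of the first $t$ steps is $\bar G_t$.

Each symbol $u$ spells a word over $\mathcal A$, of length $|u|$. The boundaries between symbols are called *cuts*. A step can only erase cuts. If it keeps a cut, it acts on the two sides as it would on each side alone.

A string of symbols is *admissible at time $t$* if it is in the image of $\bar G_t$. A step whose pair is not admissible has no effect, and we delete such steps. Then every symbol is admissible, so distinct symbols spell distinct words. We identify a symbol with its word. We use Theorem 2.1 of [5] (see also [10]):

**(B)** *A string is admissible at time $t$ if and only if all its pairs of consecutive symbols are.*

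Undoing a step turns an admissible string into one that was admissible before. This gives:

**(C)** *The step that creates $\alpha$ from $(a,b)$ makes no new pair of old symbols admissible. For an old symbol $x$, the pair $(x,\alpha)$ is admissible only if $(x,a)$ was, and $(\alpha,x)$ only if $(b,x)$ was.*

We take (B) as the definition of admissibility for bi-infinite strings. Steps act on these strings and preserve admissibility; in a run of equal symbols that is infinite to the left, either pairing may be chosen. A pair is *essential* if it occurs in a bi-infinite string admissible at time $N$. We denote by $P$ the number of essential pairs.

Let $F_\mu(u_1,\dots,u_j)$ be the almost sure limit of the number of occurrences of $u_1\cdots u_j$ in $\bar G_N(x_1^m)$, divided by $m$. By Theorem 2.2 and Proposition 2.1 of [5], these limits exist. Multiplied by the mean symbol length $\bar Z_N^\mu$, they are the marginals of a source $\bar{\mathcal G}_N\mu$. The estimate of [6] is

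$$\hat h(\mu\|\nu)=\frac{h_1(\bar{\mathcal G}_N\mu\|\bar{\mathcal G}_N\nu)}{\bar Z_N^\mu}=-\sum_{u,v}F_\mu(u,v)\log Q(v|u),\qquad Q(v|u)=\frac{F_\nu(u,v)}{F_\nu(u)} .$$

Its *error* is $|\hat h(\mu\|\nu)-h(\mu\|\nu)|$.

**Lemma 3.1 (Pair frequencies).** *Fix a list.*

1. *$F_\mu(u,v)$ extends to an affine, weakly continuous function of the stationary measure $\mu$. It vanishes if $(u,v)$ is not essential.*
2. *If $\nu$ is regular, then $F_\nu(u,v)>0$ for every essential pair.*

*In particular, for regular $\nu$, the estimate is finite, affine and continuous in $\mu$.*

*Proof.* For one step $G$, the strings $G(xy)$ and $G(x)G(y)$ are at edit distance at most 2. Hence one edit of the input causes boundedly many edits of the output. By induction, $\bar G_N(xy)$ and $\bar G_N(x)\bar G_N(y)$ are at bounded edit distance.

The number $c(x)$ of occurrences of $(u,v)$ in $\bar G_N(x)$ is therefore additive up to a constant. Thus $m^{-1}E_\mu c(x_1^m)$ converges uniformly in $\mu$, and the limit is affine and continuous. An admissible string is a path in a finite graph, so its pairs are essential except within a bounded distance of its ends. This proves 1.

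For 2, we show by induction on $t$ that every finite factor $f$ of a bi-infinite admissible string has positive frequency. At time 0 this holds because $\nu$ has full support. Undo the last step $(a,b)$.

If $a\ne b$, extend the preimage of $f$ by one symbol on each side. Every occurrence of the extended string produces $f$. If $a=b$, extend it by one symbol on the right, and on the left up to the first symbol different from $a$.

If there is no such symbol, replace the left tail with $za^j$. Here $j\ge1$ has the parity that reproduces the pairing, $z\ne a$, and $(z,a)$ has positive frequency. Such a $z$ exists, since $a$ has positive frequency and $\bar{\mathcal G}_{t-1}\nu$ is ergodic and not constant. In each case the induction hypothesis applies to the extended string. $\square$

We outline the argument. The estimate is exact for memory $k$ when all symbols have length at least $k$, and a depth-first order achieves this in about $q^{2k}$ steps. Conversely, consider the periodic sequences of period $n<2k$. Either many of them keep a short symbol, which causes an error, or many become the repetition of one symbol. The second alternative requires about $q^n$ steps, and it forces about $q^{2n}$ steps and pairs together.

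## 4. Exact cross entropy via depth-first substitutions

We first bound the error in terms of the symbol lengths. The case of zero error is the analogue, for pair substitutions, of the transfer theorem of [8].

**Lemma 4.1 (Error and symbol lengths).** *For every list, every source $\mu$ and every regular $\nu$,*

$$|\hat h(\mu\|\nu)-h(\mu\|\nu)|\le2\sum_uF_\mu(u)V(|u|).$$

*If $\nu\in\mathcal M_k$ and all symbols in essential pairs have length at least $k$, then $\bar{\mathcal G}_N\nu$ is 1-Markov. If $\nu$ is regular and $\bar{\mathcal G}_N\nu$ is 1-Markov, then the error is zero for every $\mu$.*

*Proof.* Under $\nu$, almost no sequence has a periodic tail. All runs are then finite, so the parsings of the sequence and of its two halves are local limits of finite parsings. Hence $F_\nu$ gives the probability of seeing a string at a prescribed position.

Let $B_u$ be the set of pasts whose own parsing ends with $u$. Let $R_u$ be the set of futures whose own parsing begins with a symbol admissible after $u$. Put $r(u)=\nu(R_u|B_u)$. By (B), for a string whose pairs are essential,

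$$F_\nu(u_1,\dots,u_j)=\int_{B_{u_1}}\nu(u_2\cdots u_j|\xi)\,\nu(R_{u_j}|\xi u_2\cdots u_j)\,d\nu(\xi).\tag{4.1}$$

In particular $F_\nu(u)=\nu(B_u)r(u)$. Moreover $\nu(R_v|\xi v)$ is within a factor $q^{V(|v|)}$ of $r(v)$. For an essential pair $(u,v)$ and any past $\xi$ ending with the word $u$, we obtain

$$\Big|\log Q(v|u)-\log\nu(v|\xi)-\log\frac{r(v)}{r(u)}\Big|\le V(|u|)+V(|v|).$$

Sum this along the parsing of a $\mu$-typical word of length $m$, omitting boundedly many pairs at the ends. The terms containing $r$ telescope. Dividing by $m$ gives the bound.

Under the hypothesis of the second assertion, (4.1) shows that the probability of $v$ after $u_1\cdots u_j$ is $\nu(v|u_j)r(v)/r(u_j)$ whenever $(u_j,v)$ is essential. This depends only on $u_j$ and $v$.

Finally, (4.1) is within a bounded factor of $\nu(u_2\cdots u_j|\xi)$ for any $\xi$. If the transformed source is 1-Markov, it also equals $F_\nu(u_1)\prod_iQ(u_{i+1}|u_i)$. The same summation then gives zero error. $\square$

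The construction below is in the spirit of Lazard elimination [11]. Its order is chosen so that only about $q^k$ long symbols can be followed by a very short one.

**Theorem 4.2 (Upper bound).** *Let $2\le k\le n\le2k$. There is a list, depending only on $q,k,n$, with*

$$N\le2(q+k+1)q^n,$$

*whose error is at most $2\beta(2k-n)/n$ for all $\beta>0$, all $\nu\in\mathcal M_{k,\beta}$ and all sources $\mu$. For $n=2k$, all symbols in essential pairs have length at least $k$.*

*Proof.* Call a symbol *short* if its length is less than $k$, and *long* otherwise. Call a short symbol *tiny* if its length is at most $n-k$. A *successor* of $p$ is a symbol $b$ such that $(p,b)$ is admissible. For short $p$ define the following procedure.

> Grow($p$): while $p$ has a short successor $b$ with $|p|+|b|\le n$, substitute $(p,b)$ and, if the new symbol is short, call Grow($pb$) at once. When no such $b$ remains, declare $p$ *finished*.

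In the first phase, call Grow on each letter in turn. Every step creates a new word of length at most $n$, so this phase has fewer than $2q^n$ steps. At its end all short symbols are finished.

By (C), a finished symbol $p$ never again has a short successor $b$ with $|p|+|b|\le n$. In particular it has no tiny successor. Also by (C), a symbol without tiny successors never acquires one.

Suppose that a long symbol $pb$ has a tiny successor. Then $b$ was unfinished when $pb$ was created. At that moment, each unfinished short symbol was a letter or the argument of an active call. These arguments are prefixes of $p$. There are fewer than $q^k$ short words $p$, so at most $(q+k)q^k$ symbols have tiny successors at the end of the first phase.

In the second phase, substitute admissible pairs $(x,s)$ with $s$ tiny until none remains. Each new symbol is long, and it has no tiny successor because $s$ is finished. No new pair of this kind is therefore created. The phase has at most $(q+k)q^k\cdot2q^{n-k}$ steps, which proves the bound on $N$.

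Now let $(u,v)$ be essential. Neither symbol is tiny, since both have predecessors. If both are short, then $|u|+|v|>n$. In every case $\min(|u|,k)+\min(|v|,k)\ge n$, and so

$$(k-|u|)_++(k-|v|)_+\le2k-n\le\frac{2k-n}{n}\,(|u|+|v|).$$

Sum with weights $F_\mu(u,v)$, use $\sum_uF_\mu(u)|u|=1$, and apply Lemma 4.1. For $n=2k$ every short symbol is tiny, which gives the last assertion. $\square$

*Example.* Long symbols are not necessary for exactness. Let $q=2$ and make the single substitution $01\to2$. The symbol $0$ occurs exactly where a letter $0$ is followed by $0$. The symbol $1$ occurs exactly where a letter $1$ is preceded by $1$. Conditioning on a symbol thus amounts to conditioning on two consecutive letters, and every source in $\mathcal M_2$ becomes 1-Markov. A lower bound must allow for the information that a short symbol carries about its surroundings.

## 5. The number of substitutions

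Periodic sequences are the classical obstruction to placing well-separated markers [12], and counting them gives the lower bound for unavoidable sets of words [13]. We use them here as test sources.

Apply the list to $\cdots www\cdots$, with $w$ primitive of length $n$. As long as there are at least two symbols per period, they are not all equal. Runs are then finite, and the next step preserves the period. We call $w$ *divided* if it is primitive and at least two symbols per period remain until the end.

Otherwise the number of symbols per period drops at some step from two to one. The symbol $cs$ created from the pair $(c,s)$ at that step is primitive, and $(s,c)$ is admissible just before the step. We call any symbol with these two properties *circular*. Let $K_n\le N$ be the number of circular symbols of length $n$. Then

$$\#\{w\in\mathcal A^n:\ w\text{ is not divided}\}\le nK_n+2q^{n/2}.\tag{5.1}$$

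Put $\Phi(w)=|w|\,h(\mu_w\|\nu)$ and $\hat\Phi(w)=|w|\,\hat h(\mu_w\|\nu)$. If $u_1\cdots u_j$ spells $w$ and $u_1\cdots u_ju_1$ is admissible, then

$$\hat\Phi(w)=-\sum_{i\bmod j}\log Q(u_{i+1}|u_i).\tag{5.2}$$

**Theorem 5.1 (Few circular symbols).** *Let $\beta>0$ and $k<n\le2k-200\log_2n$. If a list has $K_n\le q^n/(4n)$, then for $\nu=\nu_{k,\beta}$ and some $\mu\in\mathcal M_k$,*

$$|\hat h(\mu\|\nu)-h(\mu\|\nu)|>\frac{\beta}{360}\,\frac{2k-n}{n}.$$

*Proof.* We find two words on which $\hat\Phi$ is additive and $\Phi$ is not. The hypothesis implies $k>200\log_2n$ and $n>2000$.

*Marked positions.* Put $p=n-k$ and $r=\lfloor(2k-n)/8\rfloor$. On $\{1,\dots,\lceil n/2\rceil\}$, consider the graph with edges $\{j,j+p\}$. It is a disjoint union of paths with at least $(2k-n)/2$ edges in all. Taking every third edge of each path, we can choose $r$ disjoint edges such that no other edge joins two of their ends. Call these $2r\le k/4$ ends *marked*.

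Read positions modulo $n$. Call $w\in\mathcal A^n$ *repetitive* if there are $i\not\equiv i'$ such that $w_{i+j}=w_{i'+j}$ for all $0\le j<k$ for which both positions are unmarked. For given $i,i'$ these are at least $k/2$ equations. They form a loopless multigraph of degree at most two, which contains a forest with at least half of the edges. The fraction of repetitive words is therefore at most $n^2q^{-k/4}\le1/(4n)$.

*A common symbol.* By (5.1), at least $q^n/2$ words are divided. Each has a rotation that ends with a symbol of length at most $n/2$ of its final periodic parsing. This gives at least $q^n/(2n)$ rotated words, of which at least $q^n/(4n)$ are not repetitive.

Fix the length of the last symbol, and then the symbol itself. We obtain a symbol $u$ and a set $W$ of these words, all ending with the symbol $u$, such that

$$|W|\ge q^{n-|u|}/(2n^2).$$

By (B) and (5.2),

$$\hat\Phi(ww')=\hat\Phi(w)+\hat\Phi(w')\qquad(w,w'\in W).\tag{5.3}$$

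*Two distant words.* A *swap* exchanges the letters at the two ends of a chosen edge. Swaps do not touch $u$. They partition the words of length $n$ with suffix $u$ into

$$q^{n-|u|}\Big(\frac{q+1}{2q}\Big)^r\le q^{n-|u|}(3/4)^r$$

classes. Some class contains at least $(4/3)^r/(2n^2)$ elements of $W$. Since $r\ge24\log_2n$ and $\log_2(4/3)>0.415$, this exceeds $2^{0.29r}$.

A Hamming ball of radius $r/20$ in $\{0,1\}^r$ has at most $2^{0.29r}$ points. Hence there are $w,w'\in W$ that differ by $d>r/20$ swaps of unequal letters.

Let $M(w)$ count the positions $i$ of the cyclic word $w$ with $w_i=w_{i-k}$. Then $\Phi(w)=|w|\log(q^\beta+q-1)-\beta M(w)$. The quantity $M(ww')-M(w)-M(w')$ equals

$$\sum_{j=1}^k\Big([w_j=w'_{j+p}]+[w'_j=w_{j+p}]-[w_j=w_{j+p}]-[w'_j=w'_{j+p}]\Big).$$

A term vanishes unless $w$ and $w'$ differ at both $j$ and $j+p$. By the choice of the edges, this happens exactly at the $d$ swapped edges, and each contributes 2. Thus

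$$|\Phi(ww')-\Phi(w)-\Phi(w')|=2\beta d>\beta r/10 .$$

The three words have total length $4n$. By (5.3), the error for one of $\mu_w,\mu_{w'},\mu_{ww'}$ exceeds $\beta r/(40n)\ge\beta(2k-n)/(360n)$.

*Memory $k$.* In each of the three cyclic words, all windows of length $k$ are distinct. For starting points that differ modulo $n$, this holds because $w$ is not repetitive and $w'$ agrees with it at unmarked positions. Two windows of $ww'$ at distance $n$ also differ, because any $k$ consecutive residues contain an end of each swapped edge.

The three measures are therefore determined by their marginals on $k+1$ letters. By (A) and Lemma 3.1, the strict inequality holds for some $\mu\in\mathcal M_k$. $\square$

## 6. The number of pairs

Most of the $(N+q)^2$ pairs of symbols could be forbidden, so a large alphabet does not by itself imply a large table. We show that many circular symbols do force $N+P$ to be large. The proof uses the order of the substitutions.

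**Theorem 6.1 (Many circular symbols).** *If $n\ge2000$ and a list has $K_n>q^n/(4n)$, then $N+P\ge q^{2n}/n^{34}$.*

*Proof.* *Epochs.* Give the step that creates $u$ the weight $q^{-|u|}$ if $|u|\le n$, and weight 0 otherwise. The total weight is at most $n$. Put $\delta=1/(8n^4)$. Cut the list greedily into consecutive *epochs*, each being a maximal stretch of weight at most $\delta$ (a *light* epoch) or a single heavier step.

Two consecutive epochs weigh more than $\delta$, so there are at most $17n^5$ epochs. Symbols of length $n$ are created in light epochs.

Call a word of length $n$ *bad* if it contains two disjoint occurrences of words created in the same light epoch. The fraction of bad words is at most

$$n^2\sum_{J\text{ light}}\mathrm{weight}(J)^2\le n^3\delta=\frac1{8n}.$$

Hence at least $q^n/(8n)$ circular symbols $cs$ of length $n$ are not bad. Fixing their epoch $J$ and the length $\ell=|c|$, we get a set $E\subset\mathcal A^\ell\times\mathcal A^{n-\ell}$ of density at least $\rho=1/(136n^7)$.

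Two applications of the Cauchy–Schwarz inequality give at least $\rho^4q^{2n}$ quadruples $(c,s,c',s')$ with $cs,cs',c's,c's'\in E$. By symmetry, in at least a quarter of them $cs$ is created no later than the other three symbols. Discard those with $cs=c's'$, of which there are at most $q^n$. At least $\rho^4q^{2n}/8$ quadruples remain.

Fix one of them. Let $u=cs$ and $v=c's'$ be created at steps $t_0<t_1$.

*The starting string.* Put $\pi_t=\bar G_t(v)$. Since $v$ is circular, the *reference string* $\cdots\pi_t\pi_t\cdots$ is the parsing of $\cdots vv\cdots$ for all $t\le t_1$. Its runs are finite for $t<t_1$.

The symbols $c's$ and $cs'$ are circular and are not created before step $t_0$. The central cuts of the words $sc'$ and $s'c$ are therefore still present at time $t_0-1$. By (B),

$$\cdots\pi_{t_0-1}\,\pi_{t_0-1}\;c\;s\;\pi_{t_0-1}\,\pi_{t_0-1}\cdots$$

is admissible. Step $t_0$ turns the central pair into $u$ and changes nothing else, because $c\ne s$, $u\ne v$, and the cuts between copies of $v$ survive. We let this string evolve to the end of the list.

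All steps in $(t_0,t_1]$ belong to $J$, and $v$ is not bad. Any two symbols that these steps form inside $v$ therefore overlap, and so are nested. Thus a step $t\in(t_0,t_1]$ that changes $\pi_{t-1}$ erases exactly one of its cuts. The resulting symbol occupies an interval $I_t$ of $v$, and these intervals increase with $t$.

*Claim: at some time, an interval of $2n$ letters within the central word $vuv$ has at most one interior cut.*

Let $U$ be the current symbol containing the central $u$. If $U$ ever contains a neighbouring copy of $v$, the claim holds, so assume that it does not.

Let $t_R$ be the first step in $(t_0,t_1]$ that erases, in the reference string, the cut located at the right end of $U$ just before that step. Define $t_L$ in the same way with the left end.

Before step $t_R$, the string to the right of $U$ is a tail of the reference string. To see this, suppose it is the tail $z_1z_2\cdots$ at time $t-1<t_1$, and that step $t$ keeps the cut before $z_1$ in the reference string. The symbol $U$ has length at least $n$, so it does not occur in the reference string. There are two cases.

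- If the step substitutes $(U,z_1)$, then $U$ absorbs $z_1$. Neither the remaining tail nor the reference string changes.
- Otherwise the cut is kept in both strings, and in both the tail evolves as it would alone.

The same argument applies on the left before step $t_L$.

If $t_R$ does not exist, then at time $t_1$ the right copy of $v$ is a single symbol adjacent to $U$, and the claim holds. The same is true on the left if $t_L$ does not exist.

Suppose that both exist and $t_L\le t_R$. Let $\sigma$ be the cut of $v$ erased at step $t_L$. It lies inside $I_{t_L}\subset I_{t_R}$. At time $t_R-1$, the symbol $U$ reaches at least as far as $\sigma$ in the left copy of $v$. Its right neighbour ends at the right end of $I_{t_R}$, hence beyond $\sigma$ in the right copy. These two symbols cover the $2n$ letters between the two copies of $\sigma$.

If $t_R<t_L$, exchange left and right in the last paragraph. This proves the claim.

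*Counting.* The interval in the claim spells a rotation of $uv$. If an interior cut survives until time $N$, the essential pair around that cut covers the interval. Otherwise consider the first symbol that covers the interval. It is created from a pair of the list whose cut lies in the interior of the interval.

In both cases a rotation of $uv$ occurs across the cut of one of at most $N+P$ pairs. A pair has fewer than $2n$ factors of length $2n$ across its cut, and each has at most $2n$ rotations. The word $uv$ determines the quadruple. Hence

$$4n^2(N+P)\ge\rho^4q^{2n}/8 ,$$

and the theorem follows from $32\cdot136^4\le n^4$. $\square$

Theorems 5.1 and 6.1 together give the main result.

**Theorem 6.2 (The cost of cross entropy via NSRPS).** *Let $\beta>0$ and $k<n\le2k-200\log_2n$. Suppose that a list has error at most $\frac{\beta}{360}\frac{2k-n}{n}$ for $\nu=\nu_{k,\beta}$ and every $\mu\in\mathcal M_k$. Then*

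$$N>\frac{q^n}{4n}\qquad\text{and}\qquad N+P\ge\frac{q^{2n}}{n^{34}} .$$

Since $P\le(N+q)^2$, the list of Theorem 4.2 meets both bounds up to powers of $n$, with an error bound 720 times larger. Below, $x^{O(1)}$ denotes a factor between $x^{-C}$ and $x^C$, where $C$ may depend on $q$ and, in the last corollary, on $\alpha$.

**Corollary 6.3 (Exactness).** *Consider any one of the following requirements on a list:*

1. *the estimate is exact for all $\mu,\nu\in\mathcal M_k$;*
2. *every source in $\mathcal M_k$ becomes 1-Markov;*
3. *the single source $\nu_{k,\beta}$ becomes 1-Markov, for a given $\beta>0$.*

*As $k\to\infty$, the least possible $N$ is $q^{2k}k^{O(1)}$, and the least possible $N+P$ is $q^{4k}k^{O(1)}$.*

*Proof.* By Lemma 4.1, the list of Theorem 4.2 with $n=2k$ meets all three requirements. By the same lemma, each requirement makes the error zero for $\nu_{k,\beta}$ and all $\mu\in\mathcal M_k$. Apply Theorem 6.2 with $n=2k-\lceil200\log_2(2k)\rceil$. $\square$

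**Corollary 6.4 (Shorter lists).** *Fix $\beta>0$ and $1<\gamma<2$. Let $e_k$ be the least worst-case error, over $\mu\in\mathcal M_k$ and $\nu\in\mathcal M_{k,\beta}$, of a list with $N\le q^{\gamma k}$. Then, as $k\to\infty$,*

$$\frac{\beta}{360}\Big(\frac2\gamma-1\Big)-o(1)\le e_k\le2\beta\Big(\frac2\gamma-1\Big)+o(1).$$

*Proof.* Apply Theorem 6.2 with $n=\lceil\gamma k+2\log k\rceil$ and Theorem 4.2 with $n=\lfloor\gamma k-2\log k\rfloor$. $\square$

We also obtain the best rate of convergence on a standard class of sources with infinite memory.

**Corollary 6.5 (Hölder sources).** *Fix $\alpha>0$. Over all sources $\mu$ and all regular $\nu$ with $\mathrm{var}_j\le q^{-\alpha j}$, the least worst-case error of a list of at most $N$ substitutions is $N^{-\alpha/2}(\log N)^{O(1)}$. The same holds if the list may depend on $\nu$.*

*Proof.* For the upper bound, take the largest $k$ with $2(q+k+1)q^{2k}\le N$, and the list of Theorem 4.2 with $n=2k$. By Lemma 4.1 its error is at most $2V(k)/k=O(q^{-\alpha k})$.

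For the lower bound, take the least $n$ with $q^n/(4n)\ge N$. Put $k=\lceil n/2+100\log_2n\rceil$ and $\beta=q^{-\alpha k}$. Then $\nu_{k,\beta}$ belongs to the class, and Theorem 5.1 applies to every list. $\square$

On the same class, conditioning on the last $\lfloor\log N\rfloor$ letters uses at most $N$ contexts and has error $O(N^{-\alpha})$. Pair substitutions attain exactly half of this exponent.

## 7. A fixed pair of sources

So far $\mu$ was chosen after the list. We now show that the exponent 2 persists when the list is chosen with full knowledge of both sources, provided $\mu$ may have memory $2k$. Put

$$\kappa(\gamma)=\sup_{\gamma<\tau<2}\frac{(\tau-\gamma)(2-\tau)}{\tau(\tau-1)}=\big(\sqrt{2\gamma}-\sqrt{\gamma-1}\big)^2-1 .$$

This is positive for $1\le\gamma<2$.

**Theorem 7.1 (One pair against all lists).** *Let $1\le\gamma<2$ and $0<c<\kappa(\gamma)$. There is $\eta>0$ such that, for all large $k$, there are $\mu\in\mathcal M_{2k}$ and $\nu\in\mathcal M_k$ with the following properties. All transition probabilities of $\nu$ are at least $\eta$, and every list with $N\le q^{\gamma k}$ satisfies*

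$$\hat h(\mu\|\nu)\ge h(\mu\|\nu)+c .$$

*Proof.* Choose $\tau\in(\gamma,2)$, $0<\theta<(\tau-\gamma)/(\tau-1)$ and $0<\eta<1/q$ such that

$$\theta(2/\tau-1)+\log\big(1-(q-1)\eta\big)>c.\tag{7.1}$$

Let $b$ be a power of 2 in $[\sqrt k,2\sqrt k]$, and put

$$m=\lfloor\tau k/b\rfloor,\qquad n=bm,\qquad s=\lceil k^{1/4}\rceil,\qquad a=\lfloor(k-s)/m\rfloor .$$

Then $n/k\to\tau$, $a/b\to1/\tau$ and $s/m\to0$.

*The sources.* Identify $\mathcal A$ with $\mathbb Z/q\mathbb Z$. Let $f(X)=\sum_lf_lX^l$ be the product of the polynomials $1+X^{2^i}$ over the powers $2^i$ in the binary expansion of $a$. It has degree $a$, its extreme coefficients are 1, and it divides $X^b-1$. The recurrence $\sum_lf_lz_{i-l}=0$ therefore has exactly $q^a$ solutions, all $b$-periodic.

For a sequence $x$, put $e_i=\sum_lf_lx_{i-lm}$. Call the residues $1,\dots,\lfloor\theta m\rfloor$ modulo $m$ *constrained*, and the others *free*. Let $\mathcal C\subset\mathcal A^n$ consist of the words whose periodic extension has $e_i=0$ at all constrained residues. Then

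$$|\mathcal C|=q^{n-D},\qquad D=\lfloor\theta m\rfloor(b-a),\qquad D/n\to\theta(1-1/\tau).$$

Let $\bar\mu$ be the average of $\mu_w$ over $w\in\mathcal C$.

Given the past, $e_i$ and $x_i$ determine each other. We define $\nu$ by the following rule. If $e_{i-1}=\dots=e_{i-s}=0$, each nonzero value of $e_i$ has probability $\eta$. Otherwise $e_i$ is uniform. The memory of $\nu$ is at most $am+s\le k$.

*The cross entropy.* At constrained residues other than the first $s$, a letter costs $-\log(1-(q-1)\eta)$. At free residues other than the first $s$, the variables $e_{i-1},\dots,e_{i-s}$ are independent and uniform when $w$ is uniform in $\mathcal C$. The mean cost there is at most $1+q^{-s}\log(1/\eta)$. At the remaining $2s$ residues the cost is at most $\log(1/\eta)$. Thus

$$h(\bar\mu\|\nu)\le1-\theta-\log\big(1-(q-1)\eta\big)+o(1).\tag{7.2}$$

*The estimate.* Fix a list with $N\le q^{\gamma k}$. We have $(n-D)/k\to\tau-\theta(\tau-1)>\gamma>\tau/2$. By (5.1), all but a fraction $o(1)$ of the words in $\mathcal C$ are divided.

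Put $D'=D+\sqrt k$. Suppose that a divided word $w$ has $\hat\Phi(w)\le n-2D'$. Split its cycle of symbols into the two paths

$$u_1\to u_2\qquad\text{and}\qquad u_2\to\cdots\to u_j\to u_1 .$$

Each path spells a factor $uy$, of length at most $n$, of the cyclic word, where $u$ is the starting symbol. The lengths of the two words $y$ add up to $n$. By (5.2), one of the paths has $Q$-probability at least $q^{D'-|y|}$.

For fixed $u$ and $|y|$, distinct paths are disjoint events of the chain $Q$. At most $q^{|y|-D'}$ of them can have such a probability. Summing over the position of the factor, the two lengths and the other letters, we find at most $n^3q^{n-D'}=o(|\mathcal C|)$ such words $w$. Since $\hat\Phi\ge0$ for every word,

$$\hat h(\bar\mu\|\nu)\ge1-2\theta(1-1/\tau)-o(1),\tag{7.3}$$

uniformly over the lists.

By (7.1)–(7.3), for large $k$ every list has $\hat h(\bar\mu\|\nu)-h(\bar\mu\|\nu)>c$. The measure $\bar\mu$ lives on $n$-periodic sequences, so it is determined by its marginal on $n+1$ letters. There are finitely many lists, and $n\le2k$. By (A) and Lemma 3.1, one source $\mu\in\mathcal M_{2k}$ satisfies all these inequalities. $\square$

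## 8. Conclusions and remarks

In the worst case, the disadvantage of NSRPS observed in [6] cannot be removed by a better choice of pairs. Up to powers of $k$, exactness requires a number of substitutions equal to the square of the number of contexts, and a total description equal to its fourth power.

The results carry over to the relative entropy, estimated by $\hat h(\mu\|\nu)-\hat h(\mu\|\mu)$. The list with $n=2k$ makes this exact for all $\mu,\nu\in\mathcal M_k$. Conversely, $\hat h(\mu\|\lambda)$ is always exact for the uniform source $\lambda$, by Lemma 4.1. For a given list, the signed errors in the relative entropies of $(\mu,\nu)$ and $(\mu,\lambda)$ thus differ by $\hat h(\mu\|\nu)-h(\mu\|\nu)$. One of them is at least half as large in absolute value.

The proof of Theorem 6.2 uses no property of $Q$ except positivity on essential pairs, so it also applies to empirical frequencies. Suppose that the list and $Q$ are learned, without smoothing, from $L$ letters, and that every step shortens the sample. A finite estimate for a source in $\mathcal M_k$ requires every essential pair to appear in the final string. Hence $L\ge N+P$, and the accuracy in Theorem 6.2 requires $L\ge q^{2n}/n^{34}$.

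Some questions remain open. We have not determined the powers of $k$, and our fourth-power bound concerns $N+P$ rather than $P$ alone. The sources $\mu$ that produce large errors are nearly periodic. We do not know whether fewer substitutions give a small, nonzero error when $\mu=\nu$, or when the transition probabilities of $\mu$ are bounded below. Nor do we know whether the strategy of the most frequent pair attains the optimal exponents.
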